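# Secure Index Coding for Non-Uniform and Correlated Messages: Existence and Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study index codes that leak exactly nothing about any further single message to an eavesdropper holding any $t$ messages. For independent uniform messages, such codes are known to exist if and only if $t<K_{\min}$, where $K_{\min}$ is the least number of messages held by a receiver. We remove the uniformity assumption, allowing the sender a private random key. For independent memoryless messages with a common non-uniform law $p$ on $q$ letters, secure codes with vanishing error exist if and only if $t<K_{\min}-1$. Zero-error secure codes exist if $(t+1)\log q<K_{\min}H_\infty(p)$, and this is also necessary whenever a least-informed receiver wants at least $t+2$ new messages. The construction applies to every finite memoryless source, with arbitrary correlation between messages. When all receivers want all messages and the eavesdropper's collection is closed under subsets, we obtain single-letter existence conditions that are necessary and sufficient apart from cases of equality. Under the sufficient conditions, security then costs no asymptotic rate.

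## I. Introduction

In index coding [1], one broadcast serves several receivers, each of which holds some of the sender's messages and asks for others. *Weakly-secure* index coding [2] adds an eavesdropper who hears the broadcast and holds a subset of the messages that the sender cannot identify. It must learn nothing about any single message outside that subset. Ong, Vellambi, Yeoh, Kliewer, and Yuan [3, Theorem 1] proved that, when the eavesdropper may hold any $t$ messages, secure codes exist if and only if

$$t<K_{\min}. \tag{1}$$

Their messages are independent and uniform over a finite field, so that each can act as a one-time pad for the others. A biased message is not a one-time pad, and compression does not in general make it exactly uniform. We ask what replaces (1) for other message distributions when the leakage must still be exactly zero.

### A. Contributions and related work

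*1) Existence of secure index codes:* Theorem 3 extends (1) to independent memoryless messages with any common law $p$ on $q$ letters. If $p$ is not uniform, the condition for vanishing error is $t<K_{\min}-1$, for every pattern of requests. Thus any bias, however small, costs exactly one level of access. For zero error, the condition

$$(t+1)\log q<K_{\min}H_\infty(p),\qquad H_\infty(p)\triangleq-\log\max_a p(a), \tag{2}$$

is sufficient. It is necessary if a least-informed receiver wants at least $t+2$ new messages.

Theorem 2 gives sufficient conditions for arbitrary finite joint laws, and Theorem 4 treats independent messages without block coding. Their converses assume that the eavesdropper's collection is closed under subsets and that every receiver can deduce all messages. Cases of equality remain open in Theorem 2, and Theorem 4 has an additive gap.

The later feasibility and capacity results in [4], [5] assume uniform messages. Other distributions appear in code equivalences [6] and in bounds on leakage rates [7]. The closest existence results concern one receiver and one secret. Ho, Chan, Grant, and Uduwerelle [8] showed that an error-free perfect cipher needs a key whose min-entropy is at least the logarithm of the number of plaintexts. Cavounidis, Furlan, and Georgiadis-Harris [9] found the exact condition for correlated side information, which is $\rho(\mathcal K,\mathcal T)\le1$ in the notation of (3). We show that if their condition holds strictly for each receiver–secret pair, then over long blocks a *single* codeword meets all the requirements together.

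*2) Construction and optimality:* Under the entropy condition of Theorem 2, random binning [11] gives vanishing leakage. Making the leakage exactly zero, for several overlapping sets of messages at once, needs a different argument. Rassouli, Rosas, and Gündüz [10] studied outputs exactly independent of several variables, with mutual information as the objective in place of decodability.

We sample a support on which decoding is unambiguous, and prove that it carries a distribution with exactly the required marginals. Obtaining exact nonnegative weights from an $L_1$ sampling inequality by duality is an idea from quadrature [12], recently applied to random nodes in [13]. The use of symmetrisation and contraction for such inequalities goes back to Talagrand [14]. The additional ingredients here are the removal of all decoding collisions (Lemma 1) and a decomposition valid for every joint law (Lemma 2). When every receiver can deduce all messages, the codes attain the optimal asymptotic rates of the problem without an eavesdropper.

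*3) Random keys:* The codes in [3] are deterministic, whereas ours use a private key. Section VI shows that this difference cannot be avoided in general.

## II. Problem Definition and Notation

Logarithms are to base 2, and $[m]\triangleq\{1,\dots,m\}$. Let $X=(X_1,\dots,X_m)$ have law $P$ with finite support $\mathcal X$. Each $X_j$ has a support $\mathcal X_j$ of size at least two. Put $P_{\min}\triangleq\min_{x\in\mathcal X}P(x)$.

The sender observes $N$ independent copies $\boldsymbol X=(X(1),\dots,X(N))$ of $X$. Message $j$ is the sequence $\boldsymbol X_j$ of $j$-th components. A set as a subscript selects messages. We also write $P$ for marginal and product laws, as in $P(x_{\mathcal T})$ and $P(\boldsymbol x_{\mathcal T})$. Sums run over values of positive probability.

Receiver $i\in[n]$ holds $\boldsymbol X_{\mathcal K_i}$ and wants $\boldsymbol X_{\mathcal W_i}$, where $\mathcal W_i\setminus\mathcal K_i\ne\emptyset$. Put $K_{\min}\triangleq\min_i|\mathcal K_i|$. The eavesdropper holds $\boldsymbol X_{\mathcal A}$ for one member $\mathcal A$ of a nonempty collection $\mathfrak A$, which we assume to be **closed under taking subsets**. It has *$t$-level access*, for $0\le t<m$, if $\mathfrak A=\{\mathcal A:|\mathcal A|\le t\}$. An *instance* consists of $P$, the receivers, and $\mathfrak A$.

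**Definition 1 (Secure index code).** An $(N,M)$ code has an encoder $C=f(\boldsymbol X,Y)\in[M]$ and decoders $g_i$. The key $Y$ has a finite alphabet, is independent of $\boldsymbol X$, and is private to the sender. The rate is $N^{-1}\log M$. The code is *secure* if

$$I(\boldsymbol X_j;C\mid\boldsymbol X_{\mathcal A})=0\quad\text{for all }\mathcal A\in\mathfrak A,\ j\notin\mathcal A.$$

Let $\mathsf S$ be the event that $g_i(C,\boldsymbol X_{\mathcal K_i})=\boldsymbol X_{\mathcal W_i}$ for all $i$. A code is *zero-error* if $\Pr[\mathsf S]=1$. A sequence of codes has *vanishing error* if $N\to\infty$ and $\Pr[\mathsf S]\to1$ along it.

Every conditional law of $C$ given $\boldsymbol X$ is realised by such an encoder: let $Y$ list a random codeword for each source sequence.

**Remark 1.** The model of [3] is the zero-error case with $P$ uniform on $\mathbb F_q^m$, where increasing $N$ amounts to passing to an extension field. There, $t$-level access refers to sets of size exactly $t$. For independent messages this is equivalent to our definition, by the proof of [3, Lemma 1]. Our sufficient conditions also apply to an arbitrary collection $\mathfrak A$, after adding all subsets of its members.

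**Definition 2 (Complete instance).** Let $\overline{\mathcal K}_i$ be the smallest superset of $\mathcal K_i$ that contains $\mathcal W_k$ whenever it contains $\mathcal K_k$. An instance is *complete* if $\overline{\mathcal K}_i=[m]$ for every $i$.

For example, an instance is complete if every receiver wants all the messages it lacks.

Put $\mathfrak T\triangleq\{\mathcal A\cup\{j\}:\mathcal A\in\mathfrak A,\ j\in[m]\}$ and $r\triangleq|\mathfrak T|$. Define

$$\rho(\mathcal K,\mathcal T)\triangleq\max_v\sum_{x:\,x_{\mathcal K}=v}\frac{P(x)}{P(x_{\mathcal T})},\qquad \rho\triangleq\max_{i\in[n],\,\mathcal T\in\mathfrak T}\rho(\mathcal K_i,\mathcal T). \tag{3}$$

Thus $\rho(\mathcal K,\mathcal T)$ is the largest column sum of the transition matrix from $X_{\mathcal T}$ to $X_{\mathcal K}$. For independent messages the sum factorises, and

$$-\log\rho(\mathcal K,\mathcal T)=\sum_{j\in\mathcal K\setminus\mathcal T}H_\infty(X_j)-\sum_{j\in\mathcal T\setminus\mathcal K}\log|\mathcal X_j|. \tag{4}$$

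## III. Fundamental Properties

**Proposition 1.** A code is secure if and only if $C$ is independent of $\boldsymbol X_{\mathcal T}$ for each $\mathcal T\in\mathfrak T$.

*Proof:* Independence of $C$ and $\boldsymbol X_{\mathcal A\cup\{j\}}$ gives $I(\boldsymbol X_j;C\mid\boldsymbol X_{\mathcal A})=0$. Conversely, expand $I(\boldsymbol X_{\mathcal A\cup\{j\}};C)$ by the chain rule, taking $j$ last. Every conditioning set is a subset of $\mathcal A$, so every term vanishes for a secure code. ∎

Our converses rest on the following inequality. It extends the necessary conditions of [8], [9] to several secrets and to codes with errors.

**Proposition 2.** Fix a secure code and a receiver $i$. Let $\mathfrak S\subseteq\mathfrak T$ be a nonempty collection of subsets of $\overline{\mathcal K}_i$. For every value $\boldsymbol v$ of $\boldsymbol X_{\mathcal K_i}$,

$$\sum_{\boldsymbol z:\,\boldsymbol z_{\mathcal K_i}=\boldsymbol v}\frac{\Pr[\mathsf S,\ \boldsymbol X_{\overline{\mathcal K}_i}=\boldsymbol z]}{\min_{\mathcal T\in\mathfrak S}P(\boldsymbol z_{\mathcal T})}\le1. \tag{5}$$

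*Proof:* Running decoders in succession gives a function $d_i$ such that $d_i(C,\boldsymbol X_{\mathcal K_i})=\boldsymbol X_{\overline{\mathcal K}_i}$ on $\mathsf S$. For each $\mathcal T\in\mathfrak S$, the numerator in (5) is at most

$$\Pr[\boldsymbol X_{\mathcal T}=\boldsymbol z_{\mathcal T},\ d_i(C,\boldsymbol v)=\boldsymbol z]=P(\boldsymbol z_{\mathcal T})\Pr[d_i(C,\boldsymbol v)=\boldsymbol z],$$

by Proposition 1. So the summand is at most $\Pr[d_i(C,\boldsymbol v)=\boldsymbol z]$. These probabilities sum to at most one. ∎

**Proposition 3.** Let $\mathcal T\in\mathfrak T$ and $\mathcal T\subseteq\overline{\mathcal K}_i$.

(a) If a zero-error secure code exists, then $\rho(\mathcal K_i,\mathcal T)\le1$.

(b) Suppose that $H(X_{\mathcal K_i})\le H(X_{\mathcal T})$, and that $P(x_{\mathcal K_i})\ne P(x_{\mathcal T})$ for some $x\in\mathcal X$. Then every sequence of secure codes with $N\to\infty$ has $\limsup\Pr[\mathsf S]\le1/2$.

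*Proof:* Take $\mathfrak S=\{\mathcal T\}$. For a zero-error code, the left side of (5) factorises over time, and its maximum over $\boldsymbol v$ is $\rho(\mathcal K_i,\mathcal T)^N$. This proves (a).

For (b), fix $\epsilon>0$, multiply (5) by $\epsilon P(\boldsymbol v)$, and sum over $\boldsymbol v$. This gives

$$\Pr[\mathsf S,\ P(\boldsymbol X_{\mathcal T})\le\epsilon P(\boldsymbol X_{\mathcal K_i})]\le\epsilon.$$

Hence $\Pr[\mathsf S]\le\epsilon+\Pr[Z_1+\dots+Z_N>\log\epsilon]$, where the $Z_k$ are independent copies of $Z=\log(P(X_{\mathcal T})/P(X_{\mathcal K_i}))$. By assumption, $Z$ is not identically zero and $\mathbb EZ=H(X_{\mathcal K_i})-H(X_{\mathcal T})\le0$.

If $\mathbb EZ<0$, the last probability tends to zero. If $\mathbb EZ=0$, it tends to $1/2$ by the central limit theorem. Now let $\epsilon\to0$. ∎

## IV. Construction of Secure Index Codes

A codeword drawn independently of the messages is secure but useless. We start from this joint law and shrink its support until the receivers can decode, keeping the laws of $\boldsymbol X$ and of every $(\boldsymbol X_{\mathcal T},C)$ unchanged.

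### A. Shrinking a support while preserving expectations

Let $\mu$ be a strictly positive probability law on a finite set $\Omega$, and write $\|\phi\|=\sum_\omega\mu(\omega)|\phi(\omega)|$. Let $V$ be a linear space of real functions on $\Omega$ that contains the constants. Let $\mathcal F$ be a family of nonempty subsets of $\Omega$ such that every $\phi\in V$ has a representation

$$\phi=\sum_{F\in\mathcal F}a_F\mathbf 1_F,\qquad\sum_F|a_F|\mu(F)\le\kappa\|\phi\|. \tag{6}$$

The indicators $\mathbf 1_F$ need not belong to $V$. Taking $\phi=1$ shows that $\mathcal F$ covers $\Omega$ and that $\kappa\ge1$. Define

$$s(\omega)\triangleq\max_{F\ni\omega}\frac{\mu(\omega)}{\mu(F)},\qquad\Lambda\triangleq\ln(2e|\mathcal F|),\qquad L\triangleq64n\kappa^2\Lambda^2.$$

**Lemma 1.** Let $\Pi_1,\dots,\Pi_n$ be partitions of a set $\mathcal G\subseteq\Omega$. Suppose that every block $B$ of every partition satisfies

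$$\sum_{\omega\in B}s(\omega)\le\frac1{22L^2}. \tag{7}$$

Then there is a probability law $\nu$ on $\Omega$ such that $\mathbb E_\nu\phi=\mathbb E_\mu\phi$ for all $\phi\in V$, and the support of $\nu$ meets each block in at most one point.

*Proof:* Select the points $\omega\in\mathcal G$ independently, with probabilities $\pi_\omega=Ls(\omega)$. By (7), these probabilities sum to at most $1/(22L)$ on each block. Let $\xi_\omega$ indicate selection. For $\omega\in\mathcal G$, put

$$w_\omega=\frac{\xi_\omega\mu(\omega)}{\pi_\omega},\qquad b_{F,\omega}=\frac{\mathbf 1_F(\omega)\mu(\omega)}{\pi_\omega\mu(F)}.$$

Unmarked sums over $\omega$ in this proof run over $\mathcal G$. We have

$$\mathbb Ew_\omega=\mu(\omega),\qquad0\le b_{F,\omega}\le\frac1L,\qquad\sum_\omega\pi_\omega b_{F,\omega}\le1. \tag{8}$$

We will twice use the following consequence of Jensen's inequality, valid for $\lambda>0$:

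$$\mathbb E\max_kZ_k\le\frac1\lambda\ln\sum_k\mathbb Ee^{\lambda Z_k}. \tag{9}$$

*(Sampling)* Write $\phi^-=\max\{-\phi,0\}$, and let

$$\Xi=\sup_{\phi\in V,\,\|\phi\|\le1}\sum_\omega(\mu(\omega)-w_\omega)\phi^-(\omega).$$

Let $\varepsilon_\omega$ be independent uniform signs, and let $w'$ be an independent copy of $w$. By Jensen's inequality, replacing $\mu(\omega)$ by $w'_\omega$ cannot decrease $\mathbb E\Xi$. The differences $w'_\omega-w_\omega$ are independent and symmetric, so multiplying them by $\varepsilon_\omega$ preserves their joint law. Splitting the supremum gives the first inequality in

$$\mathbb E\Xi\le2\,\mathbb E\sup_\phi\sum_\omega\varepsilon_\omega w_\omega\phi^-(\omega)\le2\,\mathbb E\sup_\phi\sum_\omega\varepsilon_\omega w_\omega\phi(\omega).$$

The second is the contraction principle [15, Lemma 26.9]. It states that, for a bounded set $A\subset\mathbb R^d$ and a 1-Lipschitz function $\psi$,

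$$\mathbb E\sup_{a\in A}\sum_k\varepsilon_k\psi(a_k)\le\mathbb E\sup_{a\in A}\sum_k\varepsilon_ka_k.$$

We applied it conditionally on $w$, with $\psi(y)=y^-$.

By (6), it follows that $\mathbb E\Xi\le2\kappa\,\mathbb E\max_F|U_F|$, where $U_F=\sum_\omega\varepsilon_\omega\xi_\omega b_{F,\omega}$. Since $\cosh y\le1+y^2$ for $|y|\le1$, (8) gives

$$\mathbb Ee^{\pm\sqrt L\,U_F}\le\prod_\omega\bigl(1+\pi_\omega Lb_{F,\omega}^2\bigr)\le e.$$

So (9) yields $\mathbb E\Xi\le2\kappa\Lambda/\sqrt L\le1/4$.

*(Collisions)* For a block $B$, put

$$k_B=\sum_{\omega\in B}\xi_\omega,\qquad Z_{F,B}=\mathbf 1[k_B\ge2]\sum_{\omega\in B}\xi_\omega b_{F,\omega}.$$

Fix $\omega\in B$. The count $k'=k_B-\xi_\omega$ is independent of $\xi_\omega$, and

$$\mathbb E\bigl[e^{k'}\mathbf 1[k'\ge1]\bigr]\le2(\mathbb Ee^{k'}-1)\le2\bigl(e^{(e-1)/(22L)}-1\bigr)\le\frac8{22L}.$$

As $8e<22$, we get $\mathbb E[\xi_\omega e^{k_B}\mathbf 1[k_B\ge2]]\le\pi_\omega/L$. Using $e^y\le1+ye^y$ and $LZ_{F,B}\le k_B$, we obtain

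$$\mathbb Ee^{LZ_{F,B}}\le1+\mathbb E\bigl[LZ_{F,B}e^{k_B}\bigr]\le1+\sum_{\omega\in B}\pi_\omega b_{F,\omega}.$$

The terms of $Z_{F,i}\triangleq\sum_{B\in\Pi_i}Z_{F,B}$ are independent, so $\mathbb Ee^{LZ_{F,i}}\le e$ by (8). Put $\Xi'=\kappa\sum_i\max_FZ_{F,i}$. Then (9) gives $\mathbb E\Xi'\le\kappa n\Lambda/L\le1/64$.

*(Exact weights)* Fix a selection for which $\Xi+\Xi'<1/2$. Let $\mathcal D$ consist of the selected points that share a block with another selected point. Let $\mathcal S$ consist of $\Omega\setminus\mathcal G$ and the selected points outside $\mathcal D$. Then $\mathcal S$ meets each block at most once.

We claim that $\mathbb E_\mu\phi\ge0$ whenever $\phi\in V$ is nonnegative on $\mathcal S$. Otherwise, scale a counterexample so that $\|\phi\|=1$, which makes $\mathbb E_\mu\phi^->1/2$. Since $\phi^-$ vanishes on $\mathcal S$,

$$\frac12<\sum_\omega\mu(\omega)\phi^-(\omega)\le\Xi+\sum_{\omega\in\mathcal D}w_\omega|\phi(\omega)|\le\Xi+\sum_F|a_F|\mu(F)\sum_iZ_{F,i}\le\Xi+\Xi'.$$

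This is a contradiction, and the claim follows.

By Farkas' lemma, the functional $\mathbb E_\mu$ on $V$ is therefore a nonnegative combination of evaluations at points of $\mathcal S$. Let $\nu$ be the vector of coefficients. They sum to one because $1\in V$. ∎

### B. A decomposition for arbitrary sources

To use Lemma 1, we need (6) with $\kappa$ polynomial in $N$. The difficulty is cancellation: a sum $\sum_{\mathcal T}\phi_{\mathcal T}(\boldsymbol x_{\mathcal T})$ can be much smaller than its terms. We overcome this by letting each term depend on a bounded number of additional letters.

A *cylinder* is a nonempty subset of $\mathcal X^N$ obtained by fixing $\boldsymbol x_{\mathcal T}$ for one $\mathcal T\in\mathfrak T$, together with the whole letter $x(k)$ at fewer than $r$ times $k$. A cylinder $F$ that is built on $\mathcal T$ and contains $\boldsymbol x$ satisfies

$$P(F)\ge P_{\min}^{\,r}P(\boldsymbol x_{\mathcal T}). \tag{10}$$

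In the next lemma, norms are $L_1$ norms with respect to $P$.

**Lemma 2.** There is a constant $\beta$, independent of $N$, such that every function $\phi(\boldsymbol x)=\sum_{\mathcal T\in\mathfrak T}\phi_{\mathcal T}(\boldsymbol x_{\mathcal T})$ can be written as a sum $\sum_Fa_F\mathbf 1_F$ over cylinders, with

$$\sum_F|a_F|P(F)\le(1+r\beta N)^{r-1}\|\phi\|.$$

*Proof:* We first define some single-letter operators. Let $\mathcal U_{\mathcal T}\subseteq\mathbb R^{\mathcal X}$ be the space of functions of $x_{\mathcal T}$. For a nonempty $\mathfrak S\subseteq\mathfrak T$, put $\mathcal U=\bigcap_{\mathcal T\in\mathfrak S}\mathcal U_{\mathcal T}$. Join $x,x'\in\mathcal X$ whenever $x_{\mathcal T}=x'_{\mathcal T}$ for some $\mathcal T\in\mathfrak S$. Then $\mathcal U$ consists of the functions that are constant on each connected component.

Let $E$ be the conditional expectation given the component. It is a projection onto $\mathcal U$ of norm one. Each row of the matrix $I-E$ lies in $\mathcal U^\perp=\sum_{\mathcal T\in\mathfrak S}\mathcal U_{\mathcal T}^\perp$, where complements refer to the standard inner product. Splitting the rows accordingly gives

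$$I-E=\sum_{\mathcal T\in\mathfrak S}D_{\mathcal T},\qquad D_{\mathcal T}\,\mathcal U_{\mathcal T}=\{0\}. \tag{11}$$

Fix one such splitting for each $\mathfrak S$, and let $\beta$ bound the operator norms of these finitely many matrices $D_{\mathcal T}$. Write $E^{(k)}$ and $D_{\mathcal T}^{(k)}$ for their actions on the $k$-th letter of a function on $\mathcal X^N$. By Fubini's theorem, these have norms at most $1$ and $\beta$.

For $J\subseteq[N]$, let $V(\mathcal T,J)$ be the space of functions of $\boldsymbol x_{\mathcal T}$ and $(x(k))_{k\in J}$. It is a tensor product, with factor $\mathbb R^{\mathcal X}$ at the times in $J$ and factor $\mathcal U_{\mathcal T}$ at the other times. Put $V(\mathfrak S,J)=\sum_{\mathcal T\in\mathfrak S}V(\mathcal T,J)$.

We prove the following for all $J$, by induction on $|\mathfrak S|$:

> Every $\phi\in V(\mathfrak S,J)$ is a sum of terms, each in some $V(\mathcal T,J')$ with $|J'|\le|J|+|\mathfrak S|-1$, whose norms total at most $(1+r\beta N)^{|\mathfrak S|-1}\|\phi\|$.

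The case $|\mathfrak S|=1$ is immediate. Otherwise, list $[N]\setminus J$ as $k_1,\dots,k_d$. Put $\psi_0=\phi$ and $\psi_l=E^{(k_l)}\psi_{l-1}$. Since $E$ maps into $\mathcal U$, each $\psi_l$ lies in $V(\mathfrak S,J)$, and $\psi_d$ lies in $V(\mathcal T,J)$ for every $\mathcal T\in\mathfrak S$. Also $\|\psi_l\|\le\|\phi\|$. By (11),

$$\phi=\psi_d+\sum_{l=1}^d\sum_{\mathcal T\in\mathfrak S}D_{\mathcal T}^{(k_l)}\psi_{l-1}.$$

The operator $D_{\mathcal T}^{(k_l)}$ annihilates $V(\mathcal T,J)$, and maps each $V(\mathcal T',J)$ into $V(\mathcal T',J\cup\{k_l\})$. So each term of the double sum lies in $V(\mathfrak S\setminus\{\mathcal T\},J\cup\{k_l\})$. There are at most $rN$ such terms, each of norm at most $\beta\|\phi\|$. Applying the induction hypothesis to them gives total norm at most

$$\bigl(1+r\beta N(1+r\beta N)^{|\mathfrak S|-2}\bigr)\|\phi\|\le(1+r\beta N)^{|\mathfrak S|-1}\|\phi\|.$$

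This completes the induction.

Finally, take $\mathfrak S=\mathfrak T$ and $J=\emptyset$. Each resulting term is a combination of indicators of disjoint cylinders, so its norm equals its own sum $\sum_F|a_F|P(F)$. ∎

### C. The source sequences that can be delivered securely

For a law $Q$ on $\mathcal X$ and a rate $R$, define

$$h(Q)\triangleq\max_iH_Q(X\mid X_{\mathcal K_i}),\qquad u(Q)\triangleq\min_{\mathcal T\in\mathfrak T}\mathbb E_Q\log\frac{P(X_{\mathcal T})}{P(X)},$$

$$\Delta_R(Q)\triangleq\min\{R,u(Q)\}-h(Q).$$

If $\boldsymbol x$ has type (empirical law) $Q$, then

$$\frac{P(\boldsymbol x)}{\min_{\mathcal T}P(\boldsymbol x_{\mathcal T})}=2^{-Nu(Q)}. \tag{12}$$

We use two standard counts [16, Ch. 2]. There are at most $(N+1)^{|\mathcal X|}$ types. For a type $Q$ and a sequence $\boldsymbol v$ whose type is the $\mathcal K$-marginal of $Q$, the number of $\boldsymbol x$ of type $Q$ with $\boldsymbol x_{\mathcal K}=\boldsymbol v$ lies between $(N+1)^{-|\mathcal X|}2^{NH_Q(X|X_{\mathcal K})}$ and $2^{NH_Q(X|X_{\mathcal K})}$.

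**Theorem 1.** For every instance there is a constant $\gamma$ such that the following hold for all $N\ge2$ and $M\ge1$, with $R=N^{-1}\log M$.

(a) There is a secure $(N,M)$ code with which every receiver recovers all messages, with probability one, whenever the type $Q$ of $\boldsymbol X$ satisfies $\Delta_R(Q)\ge\gamma N^{-1}\log N$.

(b) If the instance is complete, then for every secure $(N,M)$ code and every type $Q$,

$$\Pr[\mathsf S\mid\boldsymbol X\text{ has type }Q]\le(N+1)^{|\mathcal X|}2^{N\Delta_R(Q)}.$$

*Proof:* We start with the converse (b). Choose $i$ attaining $h(Q)$, and fix a value $\boldsymbol v$ of $\boldsymbol X_{\mathcal K_i}$ compatible with $Q$. Sum $\Pr[\mathsf S\mid\boldsymbol X=\boldsymbol x]$ over the sequences $\boldsymbol x$ of type $Q$ with $\boldsymbol x_{\mathcal K_i}=\boldsymbol v$. By (5) and (12), the sum is at most $2^{Nu(Q)}$. It is also at most $M$, since $d_i(\cdot,\boldsymbol v)$ takes at most $M$ values. These sequences are equiprobable, and there are at least $(N+1)^{-|\mathcal X|}2^{Nh(Q)}$ of them. This proves (b).

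For (a), we may assume $M\le\lceil P_{\min}^{-N}\rceil$. Indeed, $u(Q)\le-\log P_{\min}$, so further codewords do not change $\Delta_R$.

Take $\Omega=\mathcal X^N\times[M]$ and $\mu(\boldsymbol x,c)=P(\boldsymbol x)/M$. Let $V$ consist of the functions

$$\phi(\boldsymbol x,c)=\phi_0(\boldsymbol x)+\sum_{\mathcal T\in\mathfrak T}\phi_{\mathcal T}(\boldsymbol x_{\mathcal T},c).$$

Let $\mathcal F$ consist of the sets $\{\boldsymbol x\}\times[M]$ and the sets $F\times\{c\}$ with $F$ a cylinder.

To verify (6), let $\bar\phi(\boldsymbol x)$ be the average of $\phi(\boldsymbol x,c)$ over $c$. Then $\|\bar\phi\|\le\|\phi\|$ and $\|\phi-\bar\phi\|\le2\|\phi\|$. Represent $\bar\phi$ using the sets $\{\boldsymbol x\}\times[M]$. In $\phi-\bar\phi$ the term $\phi_0$ cancels, so Lemma 2 applies for each fixed $c$. Hence (6) holds with

$$\kappa=1+2(1+r\beta N)^{r-1}.$$

Also $|\mathcal F|\le|\mathcal X|^N(1+r2^NM)$. Thus $\Lambda=O(N)$ and $L=O(N^{2r})$, with constants depending only on the instance.

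Call a type *good* if it satisfies the inequality in (a). Let $\mathcal G$ be the set of pairs $(\boldsymbol x,c)$ in which $\boldsymbol x$ has a good type. Let $\Pi_i$ partition $\mathcal G$ according to the value of $(\boldsymbol x_{\mathcal K_i},c)$. For $\boldsymbol x$ of type $Q$, (10) and (12) give

$$s(\boldsymbol x,c)\le P_{\min}^{-r}\,2^{-N\min\{R,u(Q)\}}.$$

A block $B$ contains at most $2^{Nh(Q)}$ points of type $Q$. Therefore

$$\sum_{\omega\in B}s(\omega)\le P_{\min}^{-r}\sum_{Q\text{ good}}2^{-N\Delta_R(Q)}\le P_{\min}^{-r}(N+1)^{|\mathcal X|}N^{-\gamma}.$$

For a large enough constant $\gamma$, this implies (7) for all $N\ge2$. Let $\nu$ be the law supplied by Lemma 1.

*(Encoding)* Since $V$ contains all functions of $\boldsymbol x$, the first marginal of $\nu$ is the source law. On observing $\boldsymbol x$, the sender transmits $c$ with probability $\nu(\boldsymbol x,c)/P(\boldsymbol x)$.

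*(Decoding)* Given $(C,\boldsymbol X_{\mathcal K_i})$, at most one point of $\mathcal G$ in the support of $\nu$ is consistent with the observation. Receiver $i$ outputs its source sequence, if there is one. This is correct whenever $\boldsymbol X$ has a good type.

*(Security)* Since $V$ contains all functions of $(\boldsymbol x_{\mathcal T},c)$, the pair $(\boldsymbol X_{\mathcal T},C)$ has the same product law under $\nu$ as under $\mu$. The code is secure by Proposition 1. ∎

The weights $\nu$ solve a linear feasibility problem of size exponential in $N$. We make no claim of efficient encoding.

## V. Existence of Secure Index Codes

### A. Arbitrary sources

Define

$$R_0\triangleq\max_{i,v}\log|\{x\in\mathcal X:x_{\mathcal K_i}=v\}|,\qquad R_1\triangleq\max_iH(X\mid X_{\mathcal K_i}).$$

**Theorem 2.** Consider an instance with any finite joint law $P$.

(a) If $\rho<1$, then zero-error secure codes exist for all large $N$, with rate $R_0+O(N^{-1}\log N)$. If the instance is complete and $\rho>1$, then none exists for any $N$.

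(b) Suppose that

$$H(X_{\mathcal K_i})>H(X_{\mathcal T}) \tag{13}$$

for all $i\in[n]$ and $\mathcal T\in\mathfrak T$. Then secure codes with vanishing error exist at every asymptotic rate above $R_1$. Conversely, if the instance is complete and secure codes with vanishing error exist, then every pair $(i,\mathcal T)$ either satisfies (13) or has $P(x_{\mathcal K_i})=P(x_{\mathcal T})$ for all $x\in\mathcal X$.

*Proof:* Both converses follow from Proposition 3.

For the forward part of (a), Jensen's inequality gives, for all $Q$, $i$, and $\mathcal T$,

$$\begin{aligned}H_Q(X\mid X_{\mathcal K_i})-\mathbb E_Q\log\frac{P(X_{\mathcal T})}{P(X)}&=\mathbb E_Q\log\frac{Q(X_{\mathcal K_i})P(X)}{Q(X)P(X_{\mathcal T})}\\&\le\log\sum_xQ(x_{\mathcal K_i})\frac{P(x)}{P(x_{\mathcal T})}\le\log\rho.\end{aligned}$$

So $u(Q)-h(Q)\ge-\log\rho>0$. Also $h(Q)\le R_0$. With $M=\lceil N^\gamma2^{NR_0}\rceil$ and $N$ large, every type is good, and Theorem 1(a) gives a zero-error code.

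For (b), note that

$$h(P)=H(X)-\min_iH(X_{\mathcal K_i})=R_1,\qquad u(P)=H(X)-\max_{\mathcal T}H(X_{\mathcal T}).$$

Hence (13) and $R>R_1$ imply $\Delta_R(P)>0$. Take $M=\lceil2^{NR}\rceil$. By continuity, all types in a fixed neighbourhood of $P$ are good for large $N$. The type of $\boldsymbol X$ lies in that neighbourhood with probability tending to one. ∎

### B. Eavesdroppers with $t$-level access

For independent messages with a common law, we can also decide the cases of equality. Part (a) below is the criterion of [3], included to complete the statement.

**Theorem 3.** Let $X_1,\dots,X_m$ be independent with a common law $p$ supported on exactly $q\ge2$ letters, and let the eavesdropper have $t$-level access.

(a) If $p$ is uniform, then secure codes exist, with zero or with vanishing error, if and only if $t<K_{\min}$.

(b) If $p$ is not uniform, then secure codes with vanishing error exist if and only if

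$$t<K_{\min}-1.$$

(c) If $p$ is not uniform, then zero-error secure codes exist whenever

$$(t+1)\log q<K_{\min}H_\infty(p).$$

This condition is also necessary if some receiver $i$ has $|\mathcal K_i|=K_{\min}$ and $|\overline{\mathcal K}_i\setminus\mathcal K_i|\ge t+2$.

*Proof:* Here $\mathfrak T$ consists of the nonempty sets of size at most $t+1$. Put $p_{\max}=\max_ap(a)$.

*(Converses)* Choose $i$ with $|\mathcal K_i|=K_{\min}$, and choose $j\in\mathcal W_i\setminus\mathcal K_i$.

If $K_{\min}\le t$, take $\mathcal T=\mathcal K_i\cup\{j\}$. Then $H(X_{\mathcal T})>H(X_{\mathcal K_i})$ and $\rho(\mathcal K_i,\mathcal T)=q$. Proposition 3 excludes both kinds of code.

If $K_{\min}=t+1$ and $p$ is not uniform, form $\mathcal T$ from $\mathcal K_i$ by replacing one element $k$ with $j$. The two entropies are equal, but $P(X_{\mathcal T})/P(X_{\mathcal K_i})=p(X_j)/p(X_k)$ is not identically one. Proposition 3(b) excludes vanishing error.

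For (c), take the receiver in the hypothesis and two distinct sets $\mathcal T,\mathcal T'\subseteq\overline{\mathcal K}_i\setminus\mathcal K_i$ of size $t+1$. Let $\boldsymbol v$ consist of most likely letters. For a zero-error secure code, (5) gives

$$\bigl(p_{\max}^{K_{\min}}q^{t+1}\bigr)^N=\sum_{\boldsymbol z:\,\boldsymbol z_{\mathcal K_i}=\boldsymbol v}\frac{P(\boldsymbol z)}{P(\boldsymbol z_{\mathcal T})}<\sum_{\boldsymbol z:\,\boldsymbol z_{\mathcal K_i}=\boldsymbol v}\frac{P(\boldsymbol z)}{\min\{P(\boldsymbol z_{\mathcal T}),P(\boldsymbol z_{\mathcal T'})\}}\le1.$$

The middle inequality is strict because $\boldsymbol z$ can have most likely letters throughout $\mathcal T$ and a less likely letter in $\mathcal T'\setminus\mathcal T$. Taking logarithms gives (2).

*(Forward parts)* If $K_{\min}\ge t+2$, then (13) holds, and Theorem 2(b) proves (b). For (c), use (4) and $qp_{\max}\ge1$ to obtain

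$$\rho(\mathcal K_i,\mathcal T)=p_{\max}^{|\mathcal K_i|}q^{|\mathcal T|}(qp_{\max})^{-|\mathcal K_i\cap\mathcal T|}\le p_{\max}^{K_{\min}}q^{t+1}<1$$

for all $i$ and $\mathcal T$. Now apply Theorem 2(a).

For (a), we recall the code of [3]. If $q$ is a prime power, view each message as an element of $\mathbb F_{q^N}$, where $q^N\ge m$. Send the syndrome with respect to an $[m,K_{\min}]$ Reed–Solomon code. Given the syndrome, any $K_{\min}$ messages are jointly uniform and determine the others. For general $q$, split each letter into independent uniform components of prime-power size, and encode the components separately. ∎

**Remark 2.** For uniform $p$ we have $H_\infty(p)=\log q$, so (1) is the non-strict form of (2). Under the request hypothesis of part (c), equality is therefore allowed precisely when $p$ is uniform.

The threshold in part (b) also holds for a class of correlated messages.

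**Corollary 3.1.** Let $P$ have full support on $[q]^m$ and be invariant under permutations of the messages. Suppose that $(X_1,\dots,X_{t+1})$ is not uniform. For every pattern of requests, codes with vanishing error that are secure against $t$-level access exist if and only if $t<K_{\min}-1$.

*Proof:* The entropy $H(X_{\mathcal S})$ is a strictly increasing function of $|\mathcal S|$. So the cases $K_{\min}\ne t+1$ follow as in Theorem 3. If $K_{\min}=t+1$, take the same set $\mathcal T$ as there. An identity $P(x_{\mathcal K_i})=P(x_{\mathcal T})$ on $[q]^m$ would mean that the probability of a $(t+1)$-tuple does not depend on one of its coordinates. By symmetry it would depend on none, contrary to the hypothesis. Proposition 3(b) thus applies. ∎

**Example 1.** Let $t=1$, and let the messages be independent and binary. Unbiased messages require $K_{\min}\ge2$. If each bit equals one with probability $1/4$, the exact condition for vanishing error is $K_{\min}\ge3$. For zero error it is $K_{\min}\ge5$, provided a least-informed receiver wants three new messages, since $(4/3)^4<4<(4/3)^5$.

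Some hypothesis on the requests is needed here. With five such messages and a single receiver holding four, (4) gives $\rho=2(3/4)^3<1$. So a zero-error secure code exists although (2) fails.

### C. Independent messages without block coding

For independent messages, memorylessness is not needed. Each message may have an arbitrary law on its own finite alphabet.

**Theorem 4.** Let $N=1$, let the messages be independent, and put

$$\delta\triangleq\min_{i\in[n],\,\mathcal T\in\mathfrak T}\Bigl(\sum_{j\in\mathcal K_i\setminus\mathcal T}H_\infty(X_j)-\sum_{j\in\mathcal T\setminus\mathcal K_i}\log|\mathcal X_j|\Bigr).$$

A zero-error secure code exists if

$$\delta\ge10m+4\log\log|\mathcal X|+31.$$

For a complete instance, one exists only if $\delta\ge0$.

*Proof:* By (4), $\rho=2^{-\delta}$. The converse is Proposition 3(a).

For the forward part, we replace Lemma 2 by the Hoeffding decomposition [17]. Let $E_j$ average over $X_j$. A function $\phi=\sum_{\mathcal T}\phi_{\mathcal T}(x_{\mathcal T})$ is the sum, over $\mathcal S\subseteq[m]$, of the functions

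$$\prod_{j\in\mathcal S}(I-E_j)\prod_{j\notin\mathcal S}E_j\,\phi.$$

The term indexed by $\mathcal S$ depends only on $x_{\mathcal S}$, and vanishes unless $\mathcal S$ lies in some $\mathcal T\in\mathfrak T$. Its norm is at most $2^{|\mathcal S|}\|\phi\|$, so the norms total at most $3^m\|\phi\|$.

Now repeat the proof of Theorem 1(a), with $M=|\mathcal X|$, with $\mathcal G=\Omega$, and with the level sets of the maps $x\mapsto x_{\mathcal T}$ in place of cylinders. We may take $\kappa=1+2\cdot3^m\le3^{m+1}$. Since $r+1\le2^m\le|\mathcal X|$, we have $|\mathcal F|\le|\mathcal X|^3$ and $\Lambda\le4\log|\mathcal X|$. Merging receivers with the same side information gives $n\le2^m$. Hence

$$L\le9216\cdot18^m(\log|\mathcal X|)^2.$$

Also $s(x,c)\le1/M+\sum_{\mathcal T}P(x)/P(x_{\mathcal T})$. The sum of $s$ over a block of $\Pi_i$ is thus at most

$$\prod_{j\in\mathcal K_i}|\mathcal X_j|^{-1}+r\rho\le(r+1)\rho\le2^{m-\delta},$$

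where the first inequality uses (4). Finally, $22\cdot2^mL^2\le2^{10m+31}(\log|\mathcal X|)^4\le2^\delta$. So (7) holds, and Lemma 1 gives the code as before. ∎

### D. Optimality of the rates

**Proposition 4.** For a complete instance, every zero-error code has rate at least $R_0$, and every sequence of codes with vanishing error has asymptotic rate at least $R_1$. Both bounds hold without the security requirement. The rates in Theorem 2 are therefore asymptotically optimal for complete instances.

*Proof:* On $\mathsf S$ we have $\boldsymbol X=d_i(C,\boldsymbol X_{\mathcal K_i})$ for every $i$. Choose $i$ and $v$ attaining $R_0$. There are $2^{NR_0}$ source sequences with $\boldsymbol x_{\mathcal K_i}=(v,\dots,v)$, so zero error requires $M\ge2^{NR_0}$. For vanishing error, Fano's inequality gives $NH(X\mid X_{\mathcal K_i})\le\log M+o(N)$ for every $i$. ∎

In the setting of Theorem 3, $R_0=(m-K_{\min})\log q$ and $R_1=(m-K_{\min})H(p)$. So under (2), biased messages asymptotically attain the same codelength, $m-K_{\min}$ message symbols, as the uniform messages in [3].

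## VI. The Role of Random Keys

Deterministic codes suffice in Theorem 3(a). They do not suffice in Theorem 3(c).

**Proposition 5.** Let the messages be independent and binary, with $\Pr[X_j=1]=\theta$ for a transcendental $\theta\in(0,1)$. Then no deterministic zero-error secure code exists, for any receivers and any $N$.

*Proof:* For a deterministic code, the independence conditions of Proposition 1 are polynomial equations in $\theta$ with integer coefficients. If they hold at a transcendental $\theta$, they hold identically. The same code would then be secure and zero-error for every parameter $\theta'\in(1/2,1)$. Take $\mathcal T=\{j\}$ with $j\in\mathcal W_1\setminus\mathcal K_1$. Proposition 3(a) gives $2(\theta')^{|\mathcal K_1|}\le1$, which fails for $\theta'$ close to one. ∎

This argument depends on the bias of the messages. It does not address the question in [3] of whether random keys can help for uniform messages and general $\mathfrak A$.
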